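\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{mainq}{Main Question}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Perfectly flexible memory networks}
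\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curto, Degeratu and Itskov showed that a threshold-linear network of rank $1$ can learn or forget any one pattern of two or more neurons through an arbitrarily small change of its weights. We show that it can learn any family of such patterns at once, provided eight of its neurons are set aside as interneurons. For every family of patterns on the other $n$ neurons there is an arbitrarily small perturbation with two properties. Each pattern in the family occurs at an exponentially stable fixed point for some input, and no other pattern of two or more neurons occurs at a stable fixed point for any input. We also prove a version with a single, uniform input: every set of $n$-bit words is exactly the set of stable fixed points, read on $n$ of the neurons, of a small perturbation of the uniformly inhibitory network on $2n+7$ neurons. The perturbations are not symmetric and require very high precision, and the fixed points have two silent interneurons exactly at threshold. At such points the accepted criterion for stability, in terms of principal submatrices, is false. Without them, some families require at least a constant times $2^{n/3}$ neurons.
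\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

A network that learns quickly should be able to add and remove a memory by small changes to its synapses. It should also be able to do so without creating or destroying other memories. Curto, Degeratu and Itskov \cite{CDI12} made the first requirement precise for threshold-linear networks, and showed that networks of rank $1$ meet it best. They described the second requirement as an ideal, but weakened it, because linear algebra appeared to tie the stabilities of different patterns together.

We show that rank $1$ networks meet both requirements in full, once eight neurons are reserved as interneurons. The patterns on the remaining neurons can then be switched on and off independently of one another. This is possible because the stability of a pattern is not always a matter of linear algebra.

\subsection{Network dynamics and architecture}

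A \emph{threshold-linear network} $(W,D)$ on $N$ neurons is the system
\begin{equation}\label{eq:net}
\dot x=-Dx+[Wx+b]_+,\qquad x\in\RR^N_{\ge0}.
\end{equation}
Here $x$ lists the firing rates, $b\in\RR^N$ is a constant input, $D=\diag(d_1,\dots,d_N)$ with $d_i>0$, and $[t]_+=\max(t,0)$ acts on each coordinate. As in \cite{CDI12}, the matrix
$$M=D-W$$
is required to have positive diagonal, and its rank is called the \emph{rank} of the network. The basic network of rank $1$ is the uniformly inhibitory one, with $D=I$ and $W=I-\one\one^\top$.

We write $W=J+A$, where $J$ is a fixed architecture and $A$ is the change due to learning. We call $A$ an \emph{$\e$-perturbation} if $|A_{ij}|\le\e$ for all $i,j$ and $A$ has zero diagonal. Thus learning is not allowed to alter time constants or self-couplings.

\begin{mainq}[version 1]
Which families of memory patterns can an architecture acquire, with no unwanted memories, through arbitrarily small perturbations?
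\end{mainq}

\subsection{Stable sets and neurons at threshold}

Throughout, a \emph{stable} fixed point is one that is stable in the sense of Lyapunov, and an \emph{asymptotically stable} one also attracts a neighborhood. The support of $x$ is $\supp(x)=\{i: x_i>0\}$. The following notion of memory comes from \cite{HSS,CDI12}; stable sets are also called permitted sets.

\begin{definition}[stable and unstable sets]
A nonempty set of neurons $\alpha$ is a \emph{stable set} if, for some input $b$, it is the support of an asymptotically stable fixed point. It is an \emph{unstable set} if there is no input for which it is the support of a stable fixed point.
\end{definition}

A silent neuron $i$ is \emph{at threshold} at the fixed point $x^*$ if $(Wx^*+b)_i=0$. We call $x^*$ \emph{strict} if it has no such neuron. A strict fixed point with support $\alpha$ is asymptotically stable exactly when the principal submatrix $-M_\alpha$ is a stable matrix, that is, when its eigenvalues have negative real parts \cite[Proposition 2.1]{CDI12}. It follows that $\alpha$ is a stable set whenever $-M_\alpha$ is stable.

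The converse holds for symmetric networks \cite{HSS}. It is asserted for all networks in \cite[Theorem 1.2]{CDI12}, and is quoted in that form in \cite{CDI13,CM16}. The argument lowers the inputs to the silent neurons until the fixed point is strict. This can destroy its stability, and the converse is in fact false.

\begin{example}\label{ex:four}
Let $D=\diag(1,1,2,2)$ and
$$W=\begin{pmatrix}0&2&-1&1\\2&0&-1&1\\2&2&0&0\\-2&-2&0&0\end{pmatrix},\qquad
b=\begin{pmatrix}-1\\-1\\-4\\4\end{pmatrix},\qquad x^*=\begin{pmatrix}1\\1\\0\\0\end{pmatrix}.$$
Then $x^*$ is a fixed point with neurons $3$ and $4$ at threshold. Put $z=x-x^*$, $u=z_1+z_2$ and $h=z_3-z_4$. Since $[t]_+-[-t]_+=t$, near $x^*$ we have $\dot u=u-2h$ and $\dot h=2u-2h$. This is a stable linear system. The difference $z_1-z_2$ decays at rate $3$, and $z_3,z_4$ decay because $u$ does. So $\{1,2\}$ is a stable set, although $-M_{\{1,2\}}$ has the eigenvalue $1$.
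\end{example}

The main theorems of \cite{CDI12} are unaffected if stable and unstable sets are defined through principal submatrices. Here we keep the dynamical definition. We will see that the difference between the two is as large as it could be.

\subsection{Codes and perfect flexibility}

Let $n\ge2$. We call the neurons in $[n]=\{1,\dots,n\}$ \emph{principal neurons}, and the others \emph{interneurons}. The \emph{principal part} of a set $\alpha$ is $\alpha\cap[n]$. A single neuron is always a stable set, so by a \emph{code} we mean any family $\cC$ of subsets of $[n]$ of size at least two.

\begin{definition}[exact encoding, perfect flexibility]
A network \emph{encodes $\cC$ exactly} if the following hold for each $\sigma\subset[n]$ with $|\sigma|\ge2$:
\begin{itemize}
\item[(i)] if $\sigma\in\cC$, some set with principal part $\sigma$ is stable;
\item[(ii)] if $\sigma\notin\cC$, every set with principal part $\sigma$ is unstable.
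\end{itemize}
The architecture $(J,D)$ is \emph{perfectly flexible} on $[n]$ if, for every code $\cC$ and every $\e>0$, there is an $\e$-perturbation $A$ such that $(J+A,D)$ encodes $\cC$ exactly.
\end{definition}

Condition (ii) ranges over all inputs, including the inputs to the interneurons. So no information about $\cC$ can be supplied from outside the network.

Finding a network that stores a prescribed code without spurious states is the Network Encoding problem of \cite{CDI13}. Exact solutions are known for special codes, such as clique complexes and their skeleta \cite{XHS,CDI13}. They use symmetric networks, whose stable sets are closed under taking subsets \cite{HSS}.

\begin{mainq}[version 2]
Are there perfectly flexible architectures, and how many interneurons do they need?
\end{mainq}

If principal submatrices decided stability, the number would have to be exponential.

\begin{proposition}\label{prop:count}
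Suppose that every code on $[n]$ is encoded exactly by some network on $N$ neurons in which each pattern of the code occurs at a strict, asymptotically stable fixed point. Then $N\ge c\,2^{n/3}$, for an absolute constant $c>0$. The same bound holds if every code is encoded exactly by a symmetric network on $N$ neurons.
\end{proposition}

\subsection{Statement of the Main Results}

\begin{theorem}\label{thm:main}
Every rank $1$ threshold-linear network on $n+8$ neurons is perfectly flexible on $[n]$.
\end{theorem}

The stable sets that we construct all have the form $\sigma\cup R$, for one fixed set $R$ of six interneurons. Thus a rank $1$ network on $N\ge10$ neurons has $2^{N-8}-N+7$ sets that can be made stable or unstable independently of each other. Theorem~\ref{thm:main} follows from a more precise statement.

\begin{theorem}\label{thm:precise}
Let $(J,D)$ be a rank $1$ network on $n+8$ neurons, and let $\e>0$. There are an $\e$-perturbation $A$, with $(J+A,D)$ of rank $n+4$, and matrices $G_\cC$ with zero diagonal, one for each code, with the following properties. Put $W=J+A+\delta G_\cC$, where $\delta>0$ is sufficiently small.
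\begin{itemize}
\item[(a)] The network $(W',D)$ encodes $\cC$ exactly for all $W'$ in a neighborhood of $W$.
\item[(b)] The matrix $G_\cC$ vanishes outside the rows of five interneurons. Only its entries between interneurons depend on $\cC$.
\item[(c)] In $(W,D)$, the inputs to the interneurons can be fixed so that each $\sigma\in\cC$ occurs at an exponentially stable fixed point for a nonempty open set of inputs to the principal neurons.
\end{itemize}
\end{theorem}

Part (c) says that the stimulus does not have to be tuned, because the network brings the relevant interneurons to threshold by itself. Note also that $(J+A,D)$ is perfectly flexible and has nearly full rank. The relation between flexibility and rank was left open in \cite{CDI12}. For perfect flexibility, rank $1$ is sufficient and low rank is not necessary.

In the attractor picture of memory \cite{Hopfield}, all the patterns should be stable for the same input. The method gives this as well, at the cost of doubling the number of neurons.

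\begin{theorem}\label{thm:uniform}
Let $\cC$ be any family of subsets of $[n]$, and let $\e>0$. There is an $\e$-perturbation $A$ on $2n+7$ neurons such that the network
$$\dot x=-x+[(I-\one\one^\top+A)x+\one]_+$$
has exactly $|\cC|$ stable fixed points. They are exponentially stable, and the sets $\supp(x^*)\cap[n]$ are the members of $\cC$.
\end{theorem}

For comparison, a Hopfield network on $N$ neurons cannot store more than $N$ arbitrarily chosen patterns \cite{AS}. Curto and Morrison \cite{CM16} obtained $2^n$ stable fixed points on $2n$ neurons with uniform input, using $n$ competing pairs. We use their pairs, and show that seven more neurons can select any subfamily. The three theorems are proved in Section~\ref{sec:flex}.

\subsection{Discussion}

The mechanism is a resonance. The active interneurons carry a slow oscillation, which is slightly unstable and whose frequency depends on the active pattern $\sigma$. One interneuron at threshold rectifies this oscillation, and the resulting kinks ring a resonator of high frequency $\omega$. A second interneuron at threshold converts the ringing into damping. The damping wins only if successive kinks arrive in phase. By Kronecker's theorem, one value of $\omega$ can put exactly the patterns of $\cC$ in phase. Much of the work goes into condition (ii), since an input may turn each neuron on, turn it off, or hold it at threshold, and every one of these circuits must fail when $\sigma\notin\cC$.

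Several ingredients are borrowed. The use of one real frequency to realize arbitrary dichotomies is familiar from learning theory \cite{Sontag}, and real weights store unlimited information in the discrete-time networks of \cite{SS}. The smoothing of a nonlinearity by a fast oscillation is known as dither \cite{ZS}. It is also known that eigenvalues do not determine the stability of continuous piecewise linear systems \cite{CFPT}. Part (c) of Theorem~\ref{thm:precise} is an instance of integral feedback \cite{YHSD}.

The results describe what the model can do, and we do not propose them as a learning rule. There are $2^{2^n-n-1}$ codes, so for most codes the weights must carry exponentially many digits. The neighborhood in Theorem~\ref{thm:precise}(a) is correspondingly small, and we give no bounds on rates of convergence or basins of attraction. We control fixed points only, and do not exclude other attractors. The memories tolerate noise, in the sense that small errors in the input cause proportionally small errors in the state (Lemma~\ref{lem:cert}). Such errors may, however, replace a fixed point by a small oscillation. Theorems~\ref{thm:precise}(c) and~\ref{thm:uniform} rely on exact linear relations among the weights, and so lie outside the nondegenerate setting of \cite{CGM}.

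We do not know the least possible number of interneurons. It is not zero when $n\ge3$. Without interneurons, a fixed point with support $[n]$ is strict, and then \cite[Lemma 3.15]{CDI12} rules out the code $\{[n]\}$. We also do not know whether one neuron at threshold would suffice.

Section~\ref{sec:threshold} develops tests for stability at threshold. Section~\ref{sec:resonance} analyzes the resonance in a four-dimensional system, with no reference to networks. Section~\ref{sec:flex} places that system inside a rank $1$ network.

\section{Stability at threshold}\label{sec:threshold}

We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. \emph{Homogeneous} means positively homogeneous of degree one.

\subsection{Local systems and certificates}

A point $x\ge0$ is fixed if and only if $Mx-b\ge0$, with equality on $\supp(x)$. A fixed point $x^*$ has \emph{type} $(\alpha,\tau)$ if $\alpha$ is its support and $\tau$ is the set of silent neurons at threshold. Every pair of disjoint sets occurs as a type: take any $x^*$ with support $\alpha$, and let $b=Mx^*$ on $\alpha\cup\tau$ and $b<Mx^*$ elsewhere.

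Near $x^*$, the deviation $z=x-x^*$ satisfies
$$\dot z_i=-d_iz_i+\varphi_i((Wz)_i),\qquad
\varphi_i(t)=\begin{cases}t,&i\in\alpha,\\ [t]_+,&i\in\tau,\\ 0,&\text{otherwise.}\end{cases}$$
These equations are homogeneous, and they preserve the cone
$$\cK_{\alpha,\tau}=\{z: z_i\ge0\text{ for }i\in\tau,\ z_i=0\text{ for }i\notin\alpha\cup\tau\}.$$
We call their restriction to this cone the \emph{local system} of type $(\alpha,\tau)$. It can be written as
\begin{equation}\label{eq:local}
\dot z_i=-(Mz)_i\quad(i\in\alpha),\qquad \dot z_i=-\min\{d_iz_i,(Mz)_i\}\quad(i\in\tau).
\end{equation}
Since $z_i\ge0$ on $\tau$, in both cases
\begin{equation}\label{eq:descent}
(Mz)_i\,\dot z_i\le-\dot z_i^2 .
\end{equation}
If the local system has an unbounded solution, then by scaling no fixed point of that type is stable.

\begin{definition}[certificate]
Consider a homogeneous Lipschitz system on a closed, forward invariant cone. A \emph{certificate} consists of a time $t_0>0$ and a continuous homogeneous function $\cL$ such that $\cL(z(t_0))<\cL(z(0))$ whenever $z(0)\ne0$. It is \emph{stable} if $\cL>0$ away from the origin, and \emph{unstable} if $\cL$ takes a negative value.
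\end{definition}

\begin{lemma}\label{lem:cert}
Suppose the local system of type $(\alpha,\tau)$ has a certificate, and let $x^*$ be a fixed point of this type for the input $b$. If the certificate is unstable, then $x^*$ is not stable. If it is stable, then $x^*$ is exponentially stable, and under a varying input $b(t)$ we have
\begin{equation}\label{eq:noise}
|x(t)-x^*|\le Ce^{-ct}|x(0)-x^*|+C\sup_{t'}|b(t')-b|
\end{equation}
whenever $|x(0)-x^*|$ and the supremum are small. The certificate remains valid for all weight matrices close to $W$.
\end{lemma}

\begin{proof}
By compactness and homogeneity, $\cL(z(t_0))\le\cL(z(0))-c|z(0)|$. This persists, with a smaller $c$, when $W$ changes slightly. Since $|\cL(z)|\le C|z|$, a negative value of $\cL$ grows geometrically in absolute value, which gives an unbounded solution.

If the certificate is stable, then $\cL$ decays geometrically, so there is a $t_*$ with $|z(t_*)|\le\frac12|z(0)|$ for all solutions. Add an input $e_i(t)$ to the argument of each $\varphi_i$. The cone remains invariant, and Gronwall's inequality gives
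$$|z(t+t_*)|\le\tfrac12|z(t)|+C\sup_{[t,t+t_*]}|e| .$$
The coordinates outside $\alpha\cup\tau$ decay exponentially on their own, and may be included in $e$ together with $b(t)-b$. Iteration gives \eqref{eq:noise}. For small data the solution stays in the region where the local equations hold.
\end{proof}

\subsection{A determinant test for instability}

The next lemma finds a growing solution using only the signs of principal minors. Its proof is a degree argument of the kind used for linear complementarity problems \cite{CPS}.

\begin{lemma}\label{lem:degree}
Let $\lambda>0$, and let $\Sigma$ be a set of neurons not contained in $\alpha$. Suppose that, for all $\beta$ with $\alpha\subset\beta\subset\alpha\cup\tau$, the minor $\det(\lambda I+M)_\beta$ is positive if $\Sigma\subset\beta$ and negative otherwise. Then no fixed point of type $(\alpha,\tau)$ is stable.
\end{lemma}

\begin{proof}
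On $\RR^{\alpha\cup\tau}$ define $F_\lambda(z)_i=(\lambda+d_i)z_i-\varphi_i((Wz)_i)$. If $F_{\lambda'}(z)=0$ for some $z\neq0$ and $\lambda'\ge\lambda$, then $z\in\cK_{\alpha,\tau}$, and $e^{\lambda't}z$ is an unbounded solution of the local system. Suppose there is no such $z$. Then the maps $F_{\lambda'}/\lambda'$ form a proper homotopy to the identity, so $F_\lambda$ has degree $1$. We show that its degree is at most $0$.

Away from finitely many hyperplanes, $F_\lambda$ is locally linear with Jacobian determinant
$$\det(\lambda I+M)_\beta\prod_{i\in\tau\setminus\beta}(\lambda+d_i),\qquad \beta=\alpha\cup\{i\in\tau:(Wz)_i>0\}.$$
If $\Sigma\not\subset\alpha\cup\tau$, these determinants are all negative and we are done.

Otherwise, let $F'$ be obtained from $F_\lambda$ by replacing $\varphi_i$ with the identity for all $i\in\Sigma$. We have $F'(z)-F'(z')=(\lambda I+D-\Theta W)(z-z')$, where $\Theta$ is diagonal, with entries $1$ on $\alpha\cup\Sigma$ and entries in $[0,1]$ elsewhere. The determinant of this matrix is affine in each entry of $\Theta$, and positive when all entries are $0$ or $1$. Hence it is positive, and $F'$ is injective.

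Choose $j\in\Sigma\setminus\alpha$. The form $(Wz)_j$ does not vanish identically on $\RR^{\alpha\cup\tau}$, since otherwise deleting $j$ from $\alpha\cup\tau$ would not change the sign of the minor. So $F'(\{(Wz)_j<0\})$ has nonempty interior. Pick a point in it that is not the image under $F_\lambda$ of a point on the exceptional hyperplanes. Suppose $z$ is a preimage of this point under $F_\lambda$ with positive Jacobian. Then $(Wz)_i>0$ for all $i\in\Sigma\setminus\alpha$, so $F'(z)=F_\lambda(z)$. Injectivity now gives $(Wz)_j<0$, a contradiction. Thus all preimages have negative Jacobian.
\end{proof}

\subsection{Slow perturbations}

We need a form of Tikhonov's theorem on singular perturbations (see \cite{Khalil}) that does not assume smoothness.

\begin{lemma}\label{lem:slow}
Suppose the local system of type $(\alpha,\tau)$ of $(W,D)$ conserves $y=Pz$, where $P:\RR^N\to\RR^k$ is linear. Suppose $\Phi:\RR^k\to\cK_{\alpha,\tau}$ is homogeneous and Lipschitz, that $P\Phi(y)=y$, and that $z(t)\to\Phi(Pz(0))$ uniformly for $|z(0)|\le1$. Let $G$ be a matrix whose rows outside $\alpha$ vanish. If the reduced system
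$$\dot y=PG\,\Phi(y)$$
has a stable (unstable) certificate, then so does the local system of type $(\alpha,\tau)$ of $(W+\delta G,D)$, for all sufficiently small $\delta>0$.
\end{lemma}

\begin{proof}
Let $(t_0,\cL)$ be the certificate, and put $\Delta(z)=|z-\Phi(Pz)|$. The perturbation adds $\delta Gz$ to the vector field, so $P\dot z=\delta PGz$. Let $\bar y$ solve the reduced system with $\bar y(0)=Pz(0)$. We claim that
\begin{equation}\label{eq:tikh}
z(t_0/\delta)\to\Phi(\bar y(t_0))\quad\text{as }\delta\to0,\text{ uniformly for }|z(0)|=1.
\end{equation}

Fix $0<\vartheta<\frac14$, and choose $t_*$ such that unperturbed solutions satisfy $\Delta(z(t_*))\le\vartheta|z(0)|$. For small $\delta$, perturbed solutions satisfy $\Delta(z(t+t_*))\le2\vartheta|z(t)|$ for all $t\ge0$. They also satisfy $|z(t)|\le C$ on $[0,t_*]$. Here $C$ does not depend on $\vartheta$, because the unperturbed solutions are uniformly bounded. Let $Z(t)=\max_{[0,t]}|z|$. From $|z|\le\Delta(z)+C|Pz|$ we get
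$$Z(t)\le C+2\vartheta Z(t)+C\delta\int_0^tZ .$$
So $Z\le C$ on $[0,t_0/\delta]$, and $\Delta(z(t))\le C\vartheta$ on $[t_*,t_0/\delta]$. Hence $t\mapsto Pz(t/\delta)$ solves the reduced system on $[0,t_0]$ up to an error whose integral is $O(\vartheta+\delta t_*)$. Gronwall's inequality gives \eqref{eq:tikh}, on letting first $\delta$ and then $\vartheta$ tend to $0$.

Now set $\bar\cL(z)=\cL(Pz)+\Delta(z)$. Its value at the limit in \eqref{eq:tikh} is $\cL(\bar y(t_0))$. This is strictly less than $\bar\cL(z(0))$, whether or not $Pz(0)=0$. By compactness, $(t_0/\delta,\bar\cL)$ is a certificate for small $\delta$. It is of the same kind as $(t_0,\cL)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

The argument is a standard count of sign patterns; see \cite{BSZ} for a related count of the signs of principal minors.

\begin{proof}[\bf Proof of Proposition~\ref{prop:count}]
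Under the first hypothesis, the code is determined by the family $\{\alpha:-M_\alpha\text{ is stable}\}$. By the Routh--Hurwitz criterion, this family is determined by which of $N2^N$ polynomials in the entries of $M$ are positive. Their degrees are at most $N^2$. After choosing one matrix for each family and subtracting a small positive constant from the polynomials, we may assume that none of them vanishes at a chosen matrix. Warren's theorem \cite{Warren} says that $m\ge k$ polynomials of degree at most $d$ in $k$ variables have at most $(4edm/k)^k$ sign patterns without zeros. Thus $2^{2^n-n-1}\le(4eN2^N)^{N^2}$, which gives the bound.

Now let $W$ be symmetric. By \eqref{eq:descent}, $\frac{d}{dt}z^\top Mz\le-2|\dot z|^2$ in every local system. So a nonzero solution that starts with $z^\top Mz\le0$ cannot tend to $0$. Hence $M_\alpha$ is positive definite for every stable set $\alpha$, and the first case applies.
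\end{proof}

\section{A rectified resonator}\label{sec:resonance}

In this section we study the following system for $y=(u,v,\xi)\in\RR\times\RR\times\CC\cong\RR^4$:
\begin{equation}\label{eq:slow}
\begin{aligned}
\dot u&=f(v)+\kappa\gamma u,\\
\dot v&=-u+\kappa\,\varphi_2(Y(\xi)),\\
\dot\xi&=s\xi+s^2\varphi_1(u),
\end{aligned}
\qquad\qquad
f(v)=\begin{cases}\nu_+^2v,&v\ge0,\\ \nu_-^2v,&v\le0.\end{cases}
\end{equation}
Here $s=-1+\ii\omega$ and $Y(\xi)=-\re((1+\ii)\xi)$. The parameters $\nu_\pm,\omega,\kappa,\gamma$ are positive. Each of $\varphi_1,\varphi_2$ is the identity, the rectifier $[\,\cdot\,]_+$, or zero.

\begin{proposition}\label{prop:resonance}
There are a number $\gamma>0$ and an open interval $\mathcal J\ni1$ with the following property. Let $\mathcal N\subset\mathcal J$ be a finite set whose reciprocals are linearly independent over $\mathbb Q$, and let $\mathcal N'\subset\mathcal N$. Then there are arbitrarily large $\omega$ such that, for all sufficiently small $\kappa$ and all $\nu_\pm\in\mathcal N$:
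\begin{itemize}
\item[(i)] if $\nu_+=\nu_-\in\mathcal N'$ and $\varphi_1=\varphi_2=[\,\cdot\,]_+$, then \eqref{eq:slow} has a stable certificate;
\item[(ii)] if $\nu_-\notin\mathcal N'$, then \eqref{eq:slow} has an unstable certificate for every choice of $\varphi_1,\varphi_2$.
\end{itemize}
\end{proposition}

\subsection{Growth over one period}

Define the amplitude $\rho=(u^2+vf(v))^{1/2}$. Along solutions,
\begin{equation}\label{eq:amp}
\tfrac12\tfrac{d}{dt}\rho^2=\kappa\big(\gamma u^2+f(v)\,\varphi_2(Y(\xi))\big).
\end{equation}
For $\kappa=0$, let $(u_0,v_0)$ be the solution with $\rho=1$, $u_0(0)=0$ and $v_0(0)<0$. It consists of four quarter-periods of harmonic motion, and has period $2t_1$, where
$$t_1=\frac{\pi}{2\nu_-}+\frac{\pi}{2\nu_+}.$$
The function $u_0$ is negative on $(0,t_1)$ and positive on $(t_1,2t_1)$. It satisfies $\dot u_0(0)=-\nu_-$, $\dot u_0(t_1)=\nu_+$ and $\int_0^{2t_1}u_0^2\,dt=t_1$. Let $\xi_0$ be the unique $2t_1$-periodic solution of $\dot\xi=s\xi+s^2\varphi_1(u_0)$, and set
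$$\cW=\int_0^{2t_1}\dot u_0\,\varphi_2(Y(\xi_0))\,dt,\qquad \chi=\gamma t_1+\cW .$$

\begin{lemma}\label{lem:avg}
Fix all parameters except $\kappa$. For small $\kappa$, the system \eqref{eq:slow} has a stable certificate if $\chi<0$, and an unstable one if $\chi>0$.
\end{lemma}

\begin{proof}
Let $\Xi$ be the homogeneous function on $\RR^2$ with $\Xi(u_0(t),v_0(t))=\xi_0(t)$. It is Lipschitz, because $(u_0,v_0)$ turns about the origin with angular speed bounded away from zero. Put $\Delta=|\xi-\Xi(u,v)|$, so that $|y|$ is comparable to $\rho+\Delta$. When $\kappa=0$, $\rho$ is constant and $\Delta$ decays as $e^{-t}$.

Write $\rho,\Delta$ for the values at time $0$, and $\rho',\Delta'$ for those at time $2t_1$. On $[0,2t_1]$ the solution stays within $O(\kappa(\rho+\Delta))$ of the solution for $\kappa=0$. We obtain
$$\Delta'\le e^{-2t_1}\Delta+O(\kappa\rho+\kappa\Delta),\qquad \rho'=\rho+\kappa\chi\rho+O(\kappa^2\rho+\kappa\Delta).$$
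The first estimate is immediate, and so is the second when $\Delta\ge\rho$. When $\Delta<\rho$, scale so that $\rho=1$. The solution is then within $O(\kappa+\Delta)$ of a time shift of $(u_0,v_0,\xi_0)$, and the second estimate follows by integrating \eqref{eq:amp}.

Take $\cL=-\sgn(\chi)\rho+\sqrt\kappa\,\Delta$. Over one period it changes by at most
$$-\kappa|\chi|\rho-\sqrt\kappa\,(1-e^{-2t_1})\Delta+O(\kappa^{3/2}\rho+\kappa\Delta),$$
which is negative for $y\ne0$ when $\kappa$ is small.
\end{proof}

\subsection{The limit of high frequency}

Put $\varpi=e^{\ii\omega t_1}$, and define
$$\cA(\varpi)=\frac{\nu_-+\nu_+e^{-t_1}\varpi}{1-e^{-2t_1}\varpi^2},\qquad
\mathcal I=\frac{\sqrt2}{\pi}\int_0^{t_1}|u_0(t)|\,e^{-t}\,dt .$$

\begin{lemma}\label{lem:work}
Fix $\nu_\pm$ and let $\omega\to\infty$. If $\varphi_1=\varphi_2=[\,\cdot\,]_+$, then $\cW=-|\cA(\varpi)|\,\mathcal I+o(1)$. For each of the other eight choices of $(\varphi_1,\varphi_2)$, we have $\liminf\cW\ge0$.
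\end{lemma}

\begin{proof}
If $\varphi_1=0$ or $\varphi_2=0$, then $\cW=0$. Otherwise let $h=\varphi_1(u_0)$ and $Z=\xi_0+sh+\dot h$. Then $dZ=sZ\,dt+d\dot h$, so
$$Z(t)=\int_{-\infty}^te^{s(t-t')}\,d\dot h(t'),\qquad Y(\xi_0)=-(1+\omega)h+\dot h-\re((1+\ii)Z).$$
The periodic measure $d\dot h$ consists of a piecewise $C^1$ density and possibly some atoms. On integrating by parts, the density contributes $O(1/\omega)$ to $Z$, uniformly in $t$. If $\varphi_1$ is the identity, there are no atoms. If $\varphi_1$ is the rectifier, there are atoms of mass $\nu_-$ at the even multiples of $t_1$ and of mass $\nu_+$ at the odd multiples. Summing two geometric series gives
\begin{equation}\label{eq:ring}
Z(t)=\cA(\varpi)e^{st}+O(1/\omega),\qquad 0<t<t_1.
\end{equation}
A formula of the same form, with another bounded coefficient, holds on $(t_1,2t_1)$. Note also that $\dot u_0$ times any continuous function of $u_0$ integrates to zero over a period.

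\emph{Case 1: $\varphi_2$ is the identity.} The term $(1+\omega)h$ contributes nothing to $\cW$, and $Z$ contributes $o(1)$. The remaining term is $\int\dot u_0\dot h\ge0$.

\emph{Case 2: $\varphi_2$ is the rectifier and $\varphi_1$ is the identity.} In the definition of $\cW$ we may replace $[Y]_+$ by $[Y]_+-[-(1+\omega)u_0]_+$. This difference is bounded. It tends to $\dot u_0$ where $u_0<0$, and to $0$ where $u_0>0$. So $\cW\to\int_0^{t_1}\dot u_0^2>0$.

\emph{Case 3: both are rectifiers.} On $(t_1,2t_1)$ we have $h>0$, so $[Y]_+$ is bounded and tends to $0$ pointwise. On $(0,t_1)$ we have $h=0$, and \eqref{eq:ring} gives
$$[Y]_+=\sqrt2\,|\cA(\varpi)|\,e^{-t}\,[\cos(\omega t+\phi)]_++O(1/\omega)$$
for some phase $\phi$. The periodic factor averages to $1/\pi$, uniformly in $\phi$. Finally, integration by parts gives $\int_0^{t_1}\dot u_0e^{-t}dt=-\int_0^{t_1}|u_0|e^{-t}dt$.
\end{proof}

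\begin{proof}[\bf Proof of Proposition~\ref{prop:resonance}]
Let $\gamma$ be the value of $\mathcal I/t_1$ at $\nu_\pm=1$. For $\nu_\pm=1$ we have $\cA(\varpi)=(1-e^{-\pi}\varpi)^{-1}$. Its modulus is greater than $1$ at $\varpi=1$, and less than $1$ at $\varpi=\ii$ and $\varpi=-1$. By continuity there is an open interval $\mathcal J\ni1$ such that, for all $\nu_\pm\in\mathcal J$,
\begin{equation}\label{eq:gap}
\max\{|\cA(\ii)|,|\cA(-1)|\}\,\mathcal I<\gamma t_1<|\cA(1)|\,\mathcal I .
\end{equation}

Kronecker's theorem \cite[Chapter XXIII]{HW} says that a linear flow on a torus with rationally independent speeds comes arbitrarily close to every point at arbitrarily large times. So there is a sequence $\omega\to\infty$ along which
$$e^{\ii\omega\pi/(2\nu)}\to1\quad(\nu\in\mathcal N'),\qquad e^{\ii\omega\pi/(2\nu)}\to\ii\quad(\nu\in\mathcal N\setminus\mathcal N').$$
The number $\varpi$ is the product of these quantities for $\nu=\nu_-$ and $\nu=\nu_+$. It tends to $1$ in case (i), and to $\ii$ or $-1$ in case (ii). By Lemma~\ref{lem:work} and \eqref{eq:gap}, far enough along the sequence we have $\chi<0$ in case (i) and $\chi>0$ in case (ii). There are finitely many choices of $\nu_\pm,\varphi_1,\varphi_2$, so Lemma~\ref{lem:avg} completes the proof.
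\end{proof}

\section{Perfectly flexible networks}\label{sec:flex}

Conjugating $W$ by a positive diagonal matrix only rescales the firing rates and the inputs. As in \cite{CDI12}, this lets us assume that a rank $1$ network has
$$D-J=ww^\top,\qquad w_i\ne0\text{ for all }i .$$
The size of a perturbation changes by at most a fixed factor. Write $m_i=w_i^2$, $m_\beta=\sum_{i\in\beta}m_i$ and $\mu=\min_im_i$. Let $w_\beta$ be the vector that agrees with $w$ on $\beta$ and vanishes elsewhere.

Put $V=[n]$. Divide the eight interneurons into a pair $Q=\{q_1,q_2\}$, a set $T$ of five, and one further neuron $r$. Let $R=T\cup\{r\}$. The neurons of $Q$ will be the two rectifiers in \eqref{eq:slow}, and those of $T$ will carry its four variables.

\subsection{Forcing the interneurons to be active}

We first make a perturbation under which a stable fixed point with two or more active principal neurons must have all of $R$ active. Choose distinct numbers $\theta_i$, $i\in V$, close to $1$. Define vectors $a,\hat a$ supported on $V$, and $\ell,p$ supported on $R$, by
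$$a_i=\theta_iw_i,\qquad \hat a_i=w_i/\theta_i,\qquad \ell=\frac{w_T}{m_T}-\frac{w_{\{r\}}}{m_r},\qquad p=w_R-\eta\,w_{\{r\}} .$$
Then $\ell\cdot w=0$ and $\ell\cdot p=\eta$. Let $\Lambda$ be diagonal, with entries $1$ on $V$, $L$ on $Q$ and $0$ on $R$. For positive constants $g,L,\eta,K$ and a small parameter $\e>0$, set
\begin{equation}\label{eq:M1}
M_1=ww^\top+\e\,\big(\Lambda+g\,\hat aa^\top+K\,p\,\ell^\top\big).
\end{equation}
The term in $g$ makes the principal neurons unstable unless $r$ is active. The term in $K$ makes $r$ unstable unless all of $T$ is active.

\begin{lemma}\label{lem:signs}
The constants $\theta_i,g,L,\eta,K$ and a number $\lambda_1>0$ can be chosen so that
\begin{equation}\label{eq:theta}
\mu^{-1}|a|\,(1+|w|)\,|a-\hat a|<\min\{\tfrac13,m_R\},
\end{equation}
and so that, for all small $\e$ and all sets $\beta$ with $|\beta\cap V|\ge2$:
\begin{itemize}
\item[(i)] $\det(\e I+M_1)_\beta$ is positive if $r\in\beta$, and negative otherwise;
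\item[(ii)] if $r\in\beta$, then $\det(\e\lambda_1I+M_1)_\beta$ is positive if $T\subset\beta$, and negative otherwise.
\end{itemize}
The same constants, and the same range of $\e$, work for all vectors in a neighborhood of $w$.
\end{lemma}

\begin{proof}
Let $\lambda>0$, $\sigma=\beta\cap V$ and $t=m_{\beta\cap T}/m_T$. In this proof all vectors are restricted to $\beta$. The matrix $X=(\lambda I+\Lambda+g\hat aa^\top)_\beta$ has positive determinant, since $a\cdot\hat a=m_\sigma>0$. It is block diagonal, and equals $\lambda I$ on $\beta\cap R$. The Sherman--Morrison formula gives $\lambda(\e+w^\top X^{-1}w)=\psi+m_{\beta\cap R}$, where
$$\psi=\lambda\e+\frac{\lambda}{1+\lambda}\left(m_\sigma-\frac{g\,(\sum_\sigma m_i\theta_i)(\sum_\sigma m_i/\theta_i)}{1+\lambda+gm_\sigma}\right)+\frac{\lambda\,m_{\beta\cap Q}}{L+\lambda}.$$
Now $(\e\lambda I+M_1)_\beta=\e(X+\e^{-1}ww^\top+Kp\ell^\top)$. By the determinant formula for an update of rank two, its determinant is a positive multiple of
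\begin{equation}\label{eq:det}
(\psi+m_{\beta\cap R})(\lambda+K\,\ell\cdot p)-K(w\cdot p)(\ell\cdot w)=\lambda(\psi+m_{\beta\cap R})+K\Theta,
\end{equation}
where
$$\Theta=\begin{cases}\psi t,&r\notin\beta,\\ \psi(t-1+\eta)+\eta\,t\,m_R,&r\in\beta.\end{cases}$$
For the second line, we used $\ell\cdot p=t-1+\eta$, $\ell\cdot w=t-1$ and $w\cdot p=m_{\beta\cap R}-\eta m_r$.

We choose the constants by evaluating \eqref{eq:det} at $\e=0$. For $\lambda=1$ and $g,L\to\infty$,
$$\psi\to\frac12\Big(m_\sigma-\frac{(\sum_\sigma m_i\theta_i)(\sum_\sigma m_i/\theta_i)}{m_\sigma}\Big).$$
This limit is negative by the Cauchy--Schwarz inequality, because $|\sigma|\ge2$ and the $\theta_i$ are distinct. It tends to $0$ as the $\theta_i$ tend to $1$. So we can choose the $\theta_i$, subject to \eqref{eq:theta}, and then $g$ and $L$, so that
$$-\mu<\psi<0\quad\text{at }\lambda=1,\text{ for all }\beta .$$
As $\lambda\to\infty$ we have $\psi\to m_{\beta\setminus R}\ge2\mu$. Choose $\lambda_1$ so that $\psi>\mu$ at $\lambda=\lambda_1$, for all $\beta$. Then choose $\eta$ with $\eta(\mu+m_R)<\mu^2/m_T$. Note that $t<1$ implies $t-1+\eta\le\eta-\mu/m_T<0$.

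Suppose $r\in\beta$. If $t=1$, then $\Theta=\eta(\psi+m_R)>0$ at both values of $\lambda$. If $t<1$, then $\Theta>0$ at $\lambda=1$, while $\Theta\le\mu(\eta-\mu/m_T)+\eta m_R<0$ at $\lambda=\lambda_1$.

Suppose $r\notin\beta$ and $\lambda=1$. If $t>0$, then $\Theta<0$. If $t=0$, then \eqref{eq:det} equals $\psi<0$ for every $K$.

So \eqref{eq:det} has the required sign in every case once $K$ is large. These are finitely many strict inequalities, and they persist for small $\e$ and nearby $w$.
\end{proof}

We now adjust $w$ so that the diagonal is unperturbed. Keep the signs of the $w_i$, and replace $m_i$ by
$$\frac{m_i-\e}{1+\e g}\ \text{ on }V,\qquad m_i-\e L\ \text{ on }Q,\qquad m_i\Big(1-\frac{\e K}{m_T}\Big)\ \text{ on }T,\qquad m_r+\e K(1-\eta)\ \text{ at }r .$$
The matrix \eqref{eq:M1} built from the new vector has the same diagonal as $D-J$, and tends to $D-J$ as $\e\to0$. We fix a small $\e\le\min_id_i$. From now on, $w$ and all the quantities derived from it refer to the new vector.

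\subsection{The fast dynamics}

Choose a surjective linear map $P:\RR^N\to\RR^4$ that depends only on the coordinates in $T$ and satisfies $Pw=0$. Let $E$ be its right inverse with values in $\RR^T\cap w^\perp$. Then $\ell^\top E=0$. We write $y=Pz=(u,v,\xi)$. Define $B:\RR^4\to\RR^N$ by
$$(By)_i=|\hat a_i|\,v\quad(i\in V),\qquad (By)_{q_1}=Lu,\qquad (By)_{q_2}=L\,Y(\xi),\qquad (By)_i=0\quad(i\in R),$$
and put
$$M_2=M_1-\e BP .$$
This does not change the diagonal. We scale $P$ to be so small that $M_2$ is close to $M_1$ and satisfies (i) and (ii) of Lemma~\ref{lem:signs}. Since $PM_2=0$, every local system of $M_2$ with $T\subset\alpha$ conserves $y$.

For $\sigma\subset V$, define a number $h_\sigma\in(-1,1)$ and a vector $z^\sigma\ge0$ with support $\sigma$ by
$$h_\sigma=\frac{g\sum_{i\in\sigma}\sgn(w_i)m_i}{1+gm_\sigma},\qquad z^\sigma_i=|\hat a_i|-\hat a_ih_\sigma\quad(i\in\sigma).$$
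A direct calculation gives $g\,a\cdot z^\sigma=h_\sigma$.

Fix a type $(\alpha,\tau)$ with $R\subset\alpha$ and $\sigma=\alpha\cap V\ne\emptyset$, and put $\sigma^+=(\alpha\cup\tau)\cap V$. A vector $z$ is determined by $y=Pz$, its coordinates on $V\cup Q$, and the two numbers
$$S=w\cdot z,\qquad H=\ell\cdot z .$$
Let $\Phi(y)$ be the vector with the given $y$, with $S=H=0$, and with
\begin{equation}\label{eq:Phi}
z_{q_1}=\varphi_{q_1}(u),\qquad z_{q_2}=\varphi_{q_2}(Y(\xi)),\qquad
z_V=\begin{cases}v\,z^{\sigma^+},&v\ge0,\\ v\,z^{\sigma},&v\le0.\end{cases}
\end{equation}
The map $\Phi$ is homogeneous and Lipschitz, with values in $\cK_{\alpha,\tau}$.

\begin{lemma}\label{lem:fast}
In the local system of $M_2$ of this type, $z(t)\to\Phi(Pz(0))$ uniformly for $|z(0)|\le1$.
\end{lemma}

\begin{proof}
Throughout, $i$ ranges over $(\alpha\cup\tau)\setminus R$. For these neurons,
$$(M_2z)_i=w_iS+\e\big(\Lambda_{ii}z_i+g\hat a_i\,a\cdot z-(By)_i\big).$$
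On $R$ we have $\dot z_R=-w_RS-\e KpH$, and hence $\dot H=-\e K\eta H$.

\emph{Step 1: $z^*=\Phi(y)$ is an equilibrium.} When $S=H=0$, the equilibrium equations read
$$\Lambda_{ii}z_i=\varphi_i\big((By)_i-g\hat a_i\,a\cdot z\big).$$
On $Q$ they hold by \eqref{eq:Phi}. On $V$ the argument of $\varphi_i$ at $z^*$ is $(|\hat a_i|-\hat a_ih)v$, where $h=h_{\sigma^+}$ for $v\ge0$ and $h=h_\sigma$ for $v\le0$. This has the sign of $v$, so the equations hold on $V$ too.

\emph{Step 2: the velocity controls the error.} Put $\tilde z=z-z^*$ and $\Psi=\e g\,a\cdot\tilde z$. A difference of two minima is a convex combination of the differences of their arguments. So \eqref{eq:local} gives
\begin{equation}\label{eq:mv}
-\dot z_i=n_i\tilde z_i+t_i(w_iS+\hat a_i\Psi),\qquad n_i=(1-t_i)d_i+t_i\e\Lambda_{ii},
\end{equation}
for some $t_i\in[0,1]$, with $t_i=1$ for $i\in\alpha$. For $i\in V$ we have $n_i\ge\e$. Multiplying \eqref{eq:mv} by $\e a_i/n_i$ and summing over these $i$, we get
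$$\Psi\Big(\frac1g+\sum_i\frac{\e t_im_i}{n_i}\Big)=-\sum_i\frac{\e a_i}{n_i}(\dot z_i+t_iw_iS).$$
The bracket on the left is at least $\mu$, because $\sigma\ne\emptyset$. Therefore
\begin{equation}\label{eq:Psi}
|\Psi|\le\mu^{-1}|a|\,(1+|w|)\,(|\dot z_V|+|S|).
\end{equation}
Combining this with \eqref{eq:mv} and $P\tilde z=0$ gives
\begin{equation}\label{eq:err}
|\tilde z|^2\le C\Big(\sum_i\dot z_i^2+S^2+H^2\Big).
\end{equation}

\emph{Step 3: an energy function.} We use the energy of a nearby symmetric network, in the manner of \cite{HSS}. Let
$$\cE=\tfrac12S^2+\tfrac\e2\Big(\sum_i\Lambda_{ii}\tilde z_i^2+g(a\cdot\tilde z)^2\Big)+\sum_i(M_2z^*)_i\,\tilde z_i+C_1H^2 .$$
Each term $(M_2z^*)_i\tilde z_i$ is nonnegative, since $(M_2z^*)_i\ge0$, with equality unless $i\in\tau$ and $z_i^*=0$. Thus
$$c|\tilde z|^2\le\cE\le C(|\tilde z|^2+|y||\tilde z|).$$
Differentiation gives
$$\dot\cE=\sum_i(M_2z)_i\dot z_i-m_RS^2+\Psi\,(a-\hat a)\cdot\dot z-\e K(w\cdot p)HS-2C_1\e K\eta H^2 .$$
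By \eqref{eq:descent}, the sum is at most $-\sum_i\dot z_i^2$. By \eqref{eq:Psi} and \eqref{eq:theta}, the term in $\Psi$ is at most $\frac12(|\dot z_V|^2+m_RS^2)$. If $C_1$ is large, the term in $HS$ is absorbed as well, and \eqref{eq:err} gives $\dot\cE\le-c|\tilde z|^2$.

For $|z(0)|\le1$ it follows that $\tilde z$ is uniformly bounded, so $\cE\le C|\tilde z|$ and $\dot\cE\le-c\cE^2$. Hence $|\tilde z(t)|^2\le C/t$.
\end{proof}

If $\alpha$ is the set of all neurons, the local system is linear, and the lemma shows that $\ker M_2=\Phi(\RR^4)$. So $M_2$ has rank $n+4$.

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:precise}}\label{sec:proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:precise}]
Let $A=(D-J)-M_2$. It has zero diagonal and can be made arbitrarily small, and $(J+A,D)$ has rank $n+4$.

\emph{The frequencies.} The vectors $z^\sigma$, $|\sigma|\ge2$, are distinct. So there is an arbitrarily small $o\in\RR^V$ for which the numbers $o\cdot z^\sigma$ are distinct. For $f_0$ near $1$, put
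$$\nu_\sigma=(f_0+o\cdot z^\sigma)^{1/2}\in\mathcal J .$$
As functions of $f_0$, the reciprocals $1/\nu_\sigma$ are analytic and have distinct singularities, so they are linearly independent. Each nontrivial rational combination of them therefore has only countably many zeros. We fix $f_0$ so that the numbers $1/\nu_\sigma$ are linearly independent over $\mathbb Q$. Nothing so far depends on the code.

\emph{The matrix $G_\cC$.} Apply Proposition~\ref{prop:resonance} with $\mathcal N=\{\nu_\sigma\}$ and $\mathcal N'=\{\nu_\sigma:\sigma\in\cC\}$ to obtain $\omega$ and $\kappa$. Writing $Pz=(u,v,\xi)$, define the linear map
\begin{equation}\label{eq:Gamma}
\Gamma z=\big(f_0v+o\cdot z+\kappa\gamma u,\ \ -u+\kappa z_{q_2},\ \ s\xi+s^2z_{q_1}\big).
\end{equation}
Set $G_\cC=E\Gamma+k\ell^\top$, where $k\in\RR^T$ is chosen to make the diagonal vanish. This is possible because $\ell_i\ne0$ on $T$. Only the rows in $T$ are nonzero, and the columns in $V$ depend only on $E$ and $o$. This proves (b).

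\emph{Proof of (a).} Consider any type $(\alpha,\tau)$ for which $\sigma=\alpha\cap V$ has at least two elements. The strict inequalities (i) and (ii) of Lemma~\ref{lem:signs} hold for $D-W'$ when $\delta$ is small and $W'$ is near $W$. If $r\notin\alpha$, apply Lemma~\ref{lem:degree} with $\lambda=\e$ and $\Sigma=\{r\}$. If $r\in\alpha$ but $T\not\subset\alpha$, apply it with $\lambda=\e\lambda_1$ and $\Sigma=T$. In both cases no fixed point of this type is stable.

Suppose now that $R\subset\alpha$. Lemma~\ref{lem:fast} supplies the hypotheses of Lemma~\ref{lem:slow}. Since $\ell\cdot\Phi(y)=0$, the reduced system is $\dot y=\Gamma\Phi(y)$. By \eqref{eq:Phi} and \eqref{eq:Gamma}, this is exactly \eqref{eq:slow}, with
$$\nu_-=\nu_\sigma,\qquad\nu_+=\nu_{\sigma^+},\qquad\varphi_1=\varphi_{q_1},\qquad\varphi_2=\varphi_{q_2}.$$
If $\sigma\notin\cC$, it has an unstable certificate, whatever the type. If $\sigma\in\cC$, it has a stable certificate for the type $(\sigma\cup R,Q)$. There are finitely many types, so for small $\delta$ Lemma~\ref{lem:slow} transfers all of these certificates to $(W,D)$. By Lemma~\ref{lem:cert}, every network $(W',D)$ with $W'$ near $W$ encodes $\cC$ exactly.

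\emph{Proof of (c).} Let $M=D-W$. Suppose that $z$ vanishes on $Q$ and that $Mz$ vanishes on $R$, that is,
$$w_RS+\e KpH-\delta(E\Gamma z+kH)=0 .$$
Taking the inner product with $\ell$ gives $(\e K\eta-\delta\,\ell\cdot k)H=0$, so $H=0$ for small $\delta$. The inner product with $w$ then gives $S=0$, and hence $\Gamma z=0$. By \eqref{eq:Gamma}, $u=0$ and $\xi=0$. It follows that $Mz$ vanishes on $Q$ as well.

This has two consequences. First, $M_R$ is invertible: if $z$ also vanishes on $V$, then $\Gamma z=0$ gives $v=0$, so $z=0$. Second, $M_{\sigma\cup R}$ is invertible for $\sigma\in\cC$. Indeed, a null vector would be an equilibrium of the local system of type $(\sigma\cup R,Q)$, which has a stable certificate.

Let $x^0$ be the indicator vector of $R$, and fix the inputs to the interneurons at $b_i=(Mx^0)_i$. Let $\sigma\in\cC$. Extend any small positive vector $z_\sigma\in\RR^\sigma$ to the unique $z\in\RR^{\sigma\cup R}$ for which $Mz$ vanishes on $R$. Then $x^*=x^0+z$ has support $\sigma\cup R$, and $(Mx^*)_i=b_i$ for every interneuron $i$. So $x^*$ is a fixed point of type $(\sigma\cup R,Q)$ as soon as $b=Mx^*$ on $\sigma$ and $b<Mx^*$ on $V\setminus\sigma$. The linear part of the map $z_\sigma\mapsto b_\sigma$ is the Schur complement of $M_R$ in $M_{\sigma\cup R}$, which is invertible. These inputs therefore fill a nonempty open subset of $\RR^V$.
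\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The matrix $A+\delta G_\cC$ of Theorem~\ref{thm:precise} has zero diagonal and can be made arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

When the input is fixed, we can check directly that $T$ is active at every fixed point. The neuron $r$ and the terms in $g$ and $K$ are then not needed.

\begin{proof}[\bf Proof of Theorem~\ref{thm:uniform}]
The neurons are $Q$, $T$ and $U=\{1,\dots,n,1',\dots,n'\}$, where $i''=i$. For $\sigma\subset[n]$, let $\hat\sigma=\sigma\cup\{i':i\in[n]\setminus\sigma\}$. As in Section~\ref{sec:proof}, choose $o\in\RR^U$ and $f_0$ so that the numbers
$$\nu_\sigma=\Big(f_0+\sum_{i\in\hat\sigma}o_i\Big)^{1/2}$$
lie in $\mathcal J$ and have rationally independent reciprocals. Take $\omega$ and $\kappa$ from Proposition~\ref{prop:resonance}, with $\mathcal N'=\{\nu_\sigma:\sigma\in\cC\}$. We may take $o$ and $f_0-1$, then $1/\omega$, and then $\kappa$, as small as we wish.

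Let $E_0$ be an isometry from $\RR^4$ onto the vectors in $\RR^T$ with zero sum. For a small $\zeta>0$, define $Px=(u,v,\xi)$ by
$$\hat y:=(u,v,\omega^{-3}\xi)=\zeta E_0^\top x .$$
Let $E$ be the right inverse of $P$ with the same image as $E_0$, and define $\Gamma$ by \eqref{eq:Gamma}. Then $E\Gamma x=\zeta^{-1}E_0F$, where
$$F=\big(f_0v+o\cdot x+\kappa\gamma u,\ \ -u+\kappa x_{q_2},\ \ \omega^{-3}(s\xi+s^2x_{q_1})\big).$$
Let $w_i=\sqrt{1-\e}$ on $U\cup Q$ and $w_i=1$ on $T$. Choose $k\in\RR^T$ so that $G=E\Gamma+kw^\top$ has zero diagonal. With $S=w\cdot x-1$, define $M$ and $b$ by
\begin{align*}
(Mx-b)_i&=w_iS+\e\,(x_i+2x_{i'}-v-\zeta),&&i\in U,\\
(Mx-b)_{q_1}&=w_{q_1}S+\e\,(x_{q_1}-u),\\
(Mx-b)_{q_2}&=w_{q_2}S+\e\,(x_{q_2}-Y(\xi)),\\
(Mx-b)_j&=(1-\delta k_j)S-\delta\,(E\Gamma x)_j,&&j\in T .
\end{align*}
Take $D=I$ and $W=I-M$. The diagonal of $W$ is zero. When $\zeta$ and then $\delta$ are small, all entries of $M$ and $b$ are $1+O(\e)$. In particular they are positive for small $\e$, so every fixed point satisfies $0\le x\le b$.

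\emph{Step 1: for small $\delta$, all of $T$ is active at every fixed point.} If not, let $\delta\to0$ and pass to a limit $x$ of fixed points at which some coordinate in $T$ vanishes. Then $x$ is a fixed point for $\delta=0$. The rows in $T$ give $S\ge0$, and the other rows then give
$$x_i\le\zeta+|v|\quad(i\in U),\qquad x_{q_1}\le|u|,\qquad x_{q_2}\le\sqrt2\,|\xi| .$$
For small $\zeta$ these coordinates sum to less than $\frac12$. Hence $\sum_Tx_j\ge\frac12$, so $S=0$ and $\sum_Tx_j\le1$. Since one coordinate in $T$ vanishes, $\zeta/10\le|\hat y|\le\zeta$.

Divide the rows in $T$ by $\delta(1-\delta k_j)$ and pass to the limit. This shows that $(E_0F)_j$ attains its maximum over $T$ at every $j\in T$ with $x_j>0$. A vector with five entries and zero sum has an entry of at least $1/\sqrt{20}$ times its norm. Thus
\begin{equation}\label{eq:outward}
\hat y\cdot F=\zeta\,x\cdot E_0F\ge\tfrac19\,|\hat y|\,|F| .
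\end{equation}
On the other hand, the bounds above show that $F$ is within $|\hat y|/20$ of $F_0=(v,-u,s\,\omega^{-3}\xi)$, provided $o$, $f_0-1$, $1/\omega$ and $\kappa\omega^3$ are small. We have $\hat y\cdot F_0\le0$ and $|F_0|\ge|\hat y|$. So $\hat y\cdot F\le|\hat y|^2/20$ and $|F|\ge\frac{19}{20}|\hat y|$, which contradicts \eqref{eq:outward}.

\emph{Step 2: the fixed points.} By Step 1, the rows in $T$ vanish at a fixed point. Their sum gives $S=0$, and then $\Gamma x=0$. The rows in $Q$ give $x_{q_1}=[u]_+$ and $x_{q_2}=[Y(\xi)]_+$. Since $u=\kappa x_{q_2}$ and $\xi=-sx_{q_1}$, we get $|u|\le\sqrt2\,\kappa|s||u|$. So $u=0$ and $\xi=0$, and both neurons of $Q$ are silent and at threshold.

The remaining equations are $f_0v+o\cdot x=0$ and $x_i=[\zeta+v-2x_{i'}]_+$ for $i\in U$. If $\zeta+v\le0$, then $x$ vanishes on $U$ and $v=0$, which is absurd. So each pair $\{i,i'\}$ contains an active neuron. If both neurons of a pair are active, then nearby solutions satisfy $\frac{d}{dt}(x_i-x_{i'})=\e(x_i-x_{i'})$, and the fixed point is not stable.

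Otherwise the active set in $U$ is $\hat\sigma$ for some $\sigma$, and $x_i=\zeta+v=\zeta f_0/\nu_\sigma^2$ on $\hat\sigma$. Conversely, for each $\sigma$ these values, together with $S=u=\xi=0$, determine one point $x^\sigma$. Its coordinates in $T$ have mean at least $\frac1{10}$, and differ from the mean by at most $|v|/\zeta=|1-f_0/\nu_\sigma^2|<\frac1{10}$. So $x^\sigma$ is a fixed point. Its silent neurons in $U$ are strictly below threshold, so its type is $(\hat\sigma\cup T,Q)$.

\emph{Step 3: stability.} In the local system of this type, the terms $2x_{i'}$ vanish. For $\delta=0$ it is then a system of the kind treated in Lemma~\ref{lem:fast}, with $R=T$, $L=1$, $(By)_i=v$ on $\hat\sigma$, and no terms in $g$ or $K$. The proof of that lemma applies with $\Psi$ and $H$ deleted. It gives uniform convergence to the vector $\Phi(y)$ with
$$w\cdot z=0,\qquad z_i=v\quad(i\in\hat\sigma),\qquad z_{q_1}=[u]_+,\qquad z_{q_2}=[Y(\xi)]_+ .$$
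The reduced system $\dot y=PG\Phi(y)=\Gamma\Phi(y)$ is \eqref{eq:slow}, with $\nu_\pm=\nu_\sigma$ and two rectifiers. By Proposition~\ref{prop:resonance} and Lemmas~\ref{lem:slow} and~\ref{lem:cert}, for small $\delta$ the point $x^\sigma$ is exponentially stable if $\sigma\in\cC$, and is not stable otherwise.

Finally, rescale $x_i$ by $1/b_i$. The input becomes $\one$, and $W_{ij}$ becomes $W_{ij}b_j/b_i$. The new matrix has zero diagonal and differs from $I-\one\one^\top$ by $O(\e)$. Since $\e$ may be taken arbitrarily small, the theorem follows.
\end{proof}

\end{document}
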